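# Exact and optimal rates for the causal bootstrap in paired experiments with a constant effect and heavy-tailed outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Zhu and Liu (2024) introduced a causal bootstrap for paired experiments. They observed that it outperforms the normal approximation for heavy-tailed outcomes, and left the theoretical comparison open. We carry out this comparison and determine how much further any method can go. We assume that the $M$ pairs have the same average effect, and that the within-pair contrasts are drawn independently from a density with tail index $\gamma>0$ and then held fixed. For every $\gamma$, we find the exact order of the error with which each method approximates the randomization distribution of the $t$-statistic. The bootstrap is always more accurate by a power of $M$. In an additive model with finite Fisher information, we then prove a lower bound for all estimators of this distribution. The optimal rate is $M^{-1/2-1/\gamma}$ for $\gamma<2$, $M^{3/\gamma-5/2}$ for $2<\gamma<6$, and $M^{-2}$ under a finite sixth moment, with logarithmic factors at $\gamma=2$ and $\gamma=6$. The original bootstrap attains this rate if and only if $\gamma>2$, whereas imputation by the Hodges–Lehmann estimator attains it for every $\gamma$. For $\gamma\le 6$ we also obtain the sharp constant in the lower bound.

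## 1 Introduction

In design-based inference, the potential outcomes are fixed and only the treatment assignment is random. A causal bootstrap (Imbens and Menzel, 2021) fills in the missing potential outcomes and repeats the randomization on the completed population. For experiments with $M$ pairs, Yu, Zhu and Liu (2024) fill them in with a constant effect equal to the difference in means, and prove validity under bounded fourth moments. Their second-order analysis gives an error of smaller order than $M^{-1/2}$ for both the bootstrap and the normal approximation, so it does not separate the two. Their numerical results nevertheless favor the bootstrap for heavy-tailed outcomes, and their Section 5 leaves the explanation open. Two questions arise: how large is the gain, and can another method gain more?

The first contribution of this paper is the exact order of both errors for every tail index $\gamma$. We assume equal pair effects and independent within-pair contrasts with a common density. The paired causal bootstrap is a studentized wild bootstrap (Wu, 1986) with random signs. For symmetric errors, earlier work on this scheme gives first-order validity under infinite variance (Cavaliere et al., 2013), Edgeworth refinements under moment conditions (Davidson and Flachaire, 2008), and finite-sample validity after the critical value is enlarged (Arlot et al., 2010). For the normal approximation, Hall and Wang (2004) obtain exact rates under independent sampling, and Beckedorf and Rohde (2022) obtain expansions for symmetric self-normalized sums. Chen et al. (2026) study studentized inference in experiments dominated by a few units. We are not aware of exact rates for the sign bootstrap under heavy tails. We show that its error is at most of order $M^{-1}$, even when the normal approximation is inconsistent. In contrast, resampling with replacement fails to estimate the sampling distribution of a mean with infinite variance (Athreya, 1987), and gives no refinement for $2<\gamma<3$ (Müller, 2020).

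The second contribution is a lower bound for every estimator of the randomization distribution, in an additive model with finite Fisher information. Beran (1982) studied the optimality of bootstrap distribution estimates for smooth statistics under independent sampling. Our target is instead conditional on the population, and its optimal rate is not monotone in $\gamma$: the exponent is worst at $\gamma=2$. The bootstrap of Yu et al. is rate-optimal exactly when the variance is finite. For $\gamma<2$ it loses a factor $M^{1/\gamma-1/2}$, which is recovered by imputing the estimator of Hodges and Lehmann (1963). Robust centering of residuals is a familiar device, and what is new here is its rate and optimality. For $\gamma\le6$ we also identify the optimal constant.

The third contribution concerns confidence intervals. With equal pair effects and $2\le\gamma\le4$, we find the leading terms of the coverage errors and of the ratio of lengths. The leading coverage error of the bootstrap is that of the normal interval multiplied by $2z^2/M$, where $z$ is the normal critical value.

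Section 2 sets out the framework. Section 3 compares the two existing methods, and Section 4 gives the lower bounds and the optimal imputation. Section 5 concludes. All proofs are in the Supplementary Material at the end of the paper.

## 2 Paired Experiments

Unit $i=1,2$ of pair $m=1,\dots,M$ has potential outcomes $Y_{[m]i}(1)$ and $Y_{[m]i}(0)$. Let $\tau_{[m]}$ be the average effect in pair $m$, let $\tau=M^{-1}\sum_m\tau_{[m]}$, and define the within-pair contrast

$$\delta_m=\{Y_{[m]1}(1)+Y_{[m]1}(0)-Y_{[m]2}(1)-Y_{[m]2}(0)\}/2 .$$

Put $\varepsilon_m=1$ if the first unit is treated and $\varepsilon_m=-1$ if the second is. The $\varepsilon_m$ are independent uniform signs, independent of the potential outcomes. The observed treated-minus-control difference is $D_m=\tau_{[m]}+\varepsilon_m\delta_m$. The usual estimator and $t$-statistic are

$$\hat\tau=\frac1M\sum_m D_m,\qquad s^2=\frac1{M-1}\sum_m(D_m-\hat\tau)^2,\qquad T=\frac{\sqrt M(\hat\tau-\tau)}{s}.$$

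We write $\mathrm{pr}_Z$ for probability over the assignment with the population fixed. Our target is the randomization distribution $F(t)=\mathrm{pr}_Z(T\le t)$. Errors are measured by $\|f\|=\sup_t|f(t)|$.

Given a number $\Delta$, the causal bootstrap imputes each missing outcome as if the unit's effect were $\Delta$. It then redraws the assignment and recomputes $T$ with $\Delta$ in place of $\tau$. Let $F^*_\Delta$ be the resulting distribution function, computed without Monte Carlo error. Yu et al. use $F^*_{\hat\tau}$. Their interval is

$$\big(\hat\tau-sq^*_{1-\alpha/2}/\sqrt M,\ \hat\tau-sq^*_{\alpha/2}/\sqrt M\big),\qquad q_u^*=\inf\{t:F^*_{\hat\tau}(t)\ge u\}.$$

The normal interval replaces $F^*_{\hat\tau}$ by the standard normal distribution function $\Phi$, whose density we denote by $\phi$.

**Condition 1.** $\tau_{[m]}=\tau$ for all $m$.

**Condition 2.** The contrasts $\delta_1,\delta_2,\dots$ are independent draws from a fixed distribution with a density. One of the following holds:

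1. for some $\gamma\in(0,6]$, $x^\gamma\,\mathrm{pr}(|\delta_1|>x)$ is bounded away from zero and infinity for large $x$;
2. $E\delta_1^6<\infty$, a case that we denote by $\gamma>6$.

Condition 1 is the case in which the paired variance estimator is unbiased (Imai, 2008). When pair effects differ appreciably, the bias of that estimator is a first-order error and hides the terms we wish to compare.

Condition 2 describes how the population arises, while $F$ and all coverage probabilities remain conditional on it. The outcomes need not be symmetric. Both conditions hold in the additive paired simulations of Yu et al.

The symbols $\mathrm{pr}$, $O_P$ and $o_P$ refer to the population and the assignment jointly. We write $V\asymp_P r$ if both $V/r$ and $r/V$ are $O_P(1)$ as $M\to\infty$.

## 3 Normal Approximation versus Causal Bootstrap

For $k=2,4,6$, let $B_k=M^{k/\gamma}$ if $\gamma<k$, $B_k=M\log M$ if $\gamma=k$, and $B_k=M$ if $\gamma>k$. Define

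$$r_N=\frac{B_4}{B_2^2},\qquad r_B=\frac{B_6^{1/2}}{MB_2^{3/2}},\qquad r_O=\frac{B_6^{1/2}}{M^{1/2}B_2^2}.$$

The subscripts abbreviate normal, bootstrap and optimal. Table 1 lists the values.

**Table 1.** Orders of the error in estimating $F$.

| Tail index | $r_N$ | $r_B$ | $r_O$ |
|---|---|---|---|
| $0<\gamma<2$ | $1$ | $M^{-1}$ | $M^{-1/2-1/\gamma}$ |
| $\gamma=2$ | $(\log M)^{-2}$ | $M^{-1}(\log M)^{-3/2}$ | $M^{-1}(\log M)^{-2}$ |
| $2<\gamma<4$ | $M^{4/\gamma-2}$ | $M^{3/\gamma-5/2}$ | $M^{3/\gamma-5/2}$ |
| $\gamma=4$ | $M^{-1}\log M$ | $M^{-7/4}$ | $M^{-7/4}$ |
| $4<\gamma<6$ | $M^{-1}$ | $M^{3/\gamma-5/2}$ | $M^{3/\gamma-5/2}$ |
| $\gamma=6$ | $M^{-1}$ | $M^{-2}(\log M)^{1/2}$ | $M^{-2}(\log M)^{1/2}$ |
| $\gamma>6$ | $M^{-1}$ | $M^{-2}$ | $M^{-2}$ |

**Theorem 1 (Exact rates).** *Under Conditions 1 and 2,*

$$\|\Phi-F\|\asymp_P r_N,\qquad \|F^*_{\hat\tau}-F\|\asymp_P r_B .$$

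The normal error is $o_P(M^{-1/2})$ exactly when $\gamma>8/3$. An analysis at the scale $M^{-1/2}$ under four moments therefore cannot distinguish the methods. Yet the bootstrap is more accurate by a power of $M$ for every $\gamma$.

Comparing two Edgeworth expansions would not prove Theorem 1, since $F$ is not asymptotically normal for $\gamma<2$. We instead expand $F^*_\Delta$ around $F$ as a function of $\Delta$. The same expansion gives the coverage errors. Fix $\alpha\in(0,1)$, and let $z=\Phi^{-1}(1-\alpha/2)$ and $\kappa=\sum_m\delta_m^4/(\sum_m\delta_m^2)^2$. Let $\mathcal C_N$ and $\mathcal C_B$ be the coverage probabilities of the normal and bootstrap intervals under $\mathrm{pr}_Z$.

**Theorem 2 (Coverage and length).** *Under Conditions 1 and 2, $\kappa\asymp_P r_N$ and $\mathcal C_B=1-\alpha+O_P(r_N/M)$. If moreover $2\le\gamma\le4$, then*

$$\mathcal C_N=1-\alpha+\frac{\kappa}{6}(z^3-3z)\phi(z)+o_P(\kappa),$$

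$$\mathcal C_B=1-\alpha+\frac{2z^2}{M}\cdot\frac{\kappa}{6}(z^3-3z)\phi(z)+o_P(\kappa/M),$$

*and the length of the bootstrap interval divided by that of the normal interval is $1-(z^2-3)\kappa/12+o_P(\kappa)$.*

For $2\le\gamma\le4$, the 95% normal interval thus over-covers and the bootstrap interval is shorter. This is the pattern that Yu et al. report for heavy-tailed outcomes. At the 90% level $z^2<3$, so the normal interval under-covers and the bootstrap interval is longer.

## 4 Lower Bound and Optimal Imputation

We now allow any estimator $\hat F$, meaning any distribution function computed from the assignments and all $2M$ observed outcomes. A lower bound must then restrict what these outcomes reveal about $\tau$.

**Condition 3.** $Y_{[m]i}(1)=Y_{[m]i}(0)+\tau$ for all units. The pairs $(Y_{[m]1}(0),Y_{[m]2}(0))$ are independent with a fixed density $p$ that is symmetric in its two arguments. The weak derivative $\partial_1\sqrt p$ is square integrable. We write $I=4\int(\partial_1\sqrt p)^2$.

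Here $I$ is the Fisher information about $\tau$ in one pair. Conditions 1–3 hold, for example, in the additive model with $Y_{[m]i}(0)=\mu_m+e_{mi}$ and all terms independent. The $\mu_m$ may have any common law, and the $e_{mi}$ a common Student, Fréchet, lognormal or normal law. We write $\mathrm{pr}_\tau$ to show the dependence on $\tau$.

Let $\tilde\tau$ be the Hodges–Lehmann estimator, the median of $(D_m+D_j)/2$ over $m<j$.

**Theorem 3 (Optimal rate).**

*(i) Assume Conditions 1–3 and fix $\tau_0$. For every $\eta>0$ there is $c>0$ such that every sequence of estimators $\hat F$, even one that uses $p$ and $\tau_0$, satisfies*

$$\liminf_{M\to\infty}\ \sup_{|\tau-\tau_0|\le M^{-1/2}}\mathrm{pr}_\tau\big(\|\hat F-F\|\ge c\,r_O\big)\ge1-\eta .$$

*(ii) Under Conditions 1 and 2, $\|F^*_{\tilde\tau}-F\|=O_P(r_O)$, uniformly in $\tau$.*

The procedure in (ii) has no tuning parameter and does not use $\gamma$. Since $r_B/r_O=(B_2/M)^{1/2}$, the bootstrap of Yu et al. is rate-optimal if and only if $\gamma>2$. For Cauchy outcomes, the normal approximation, their bootstrap and the optimal procedure have errors of order $1$, $M^{-1}$ and $M^{-3/2}$.

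Part (i) also has a purely design-based reading, because $\mathrm{pr}_\tau$ is an average of $\mathrm{pr}_Z$ over populations. For each estimator and all large $M$, there is a fixed population with a constant effect on which the error is at least $c\,r_O$ for a fraction $1-2\eta$ of the assignments.

For $\gamma\le6$ the lower bound can be made exact. Let $\Gamma=\|F^*_{\tau+M^{-1/2}}-F\|$ be the error caused by misspecifying the imputed effect by $M^{-1/2}$.

**Theorem 4 (Optimal constant).** *Assume Conditions 1 and 2 with $\gamma\le6$. Then $\Gamma\asymp_P r_O$, and every $\Delta$ with $\Delta-\tau=O_P(M^{-1/2})$ satisfies*

$$\|F^*_\Delta-F\|/\Gamma=\sqrt M\,|\Delta-\tau|+o_P(1).$$

*If Condition 3 also holds, then for every sequence of estimators $\hat F$, every $\tau_0$ and every $y>0$,*

$$\lim_{h_0\to\infty}\liminf_{M\to\infty}\ \sup_{|\tau-\tau_0|\le h_0M^{-1/2}}\mathrm{pr}_\tau\big(\|\hat F-F\|>y\,\Gamma\big)\ge 2\Phi(-y\sqrt I).$$

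The first statement shows that $F^*_\Delta$ attains this bound whenever $\Delta$ is equivariant under shifts of the treated outcomes and $\sqrt M(\Delta-\tau)$ converges in law to $\mathcal N(0,1/I)$. In this range of $\gamma$, and in the local minimax sense, no method improves on constant-effect imputation with an efficient estimator.

## 5 Conclusion and future work

For paired experiments satisfying Conditions 1 and 2, we have found the exact order of the gain of the causal bootstrap over the normal approximation. Under Condition 3, its rate cannot be improved when the variance is finite. Otherwise, changing the imputed constant is enough to reach the optimal rate.

Two limits of these results should be kept in mind. First, the lower bounds concern estimation of the randomization distribution, which is the criterion for refinement used by Yu et al. They are not lower bounds on coverage error: if the effect is known to be constant, inverting Fisher's randomization test gives a finite-sample valid interval. Second, the upper bounds use equal pair effects and a density for the contrasts. We have not treated discrete outcomes, heavy-tailed variation in the effects, or larger strata.

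## Supplementary Material

### A. Notation and tools

Conditions 1 and 2 hold throughout, and $M$ is large. The letters $c,C$ denote positive constants that do not depend on $M$. For vectors, $|\cdot|$ is the Euclidean norm and $\mathbf 1=(1,\dots,1)$. Put

$$a_m=\frac{\varepsilon_m\delta_m}{|\delta|},\qquad X=\sum_m a_m,\qquad \lambda=\Big(\sum_m a_m^6\Big)^{1/2}.$$

Then $\kappa=\sum_m a_m^4$, $M^{-1}\le\kappa\le\lambda\le1$ and $\lambda^2\le\kappa^{3/2}$. Also $X=O_P(1)$, because $EX^2=1$.

For $v\ne0$, let $L_v$ be the distribution function of $\sum_m\eta_mv_m/|v|$, where the $\eta_m$ are fresh independent uniform signs. As in Efron (1969), $T=\psi(X)$, where

$$\psi(x)=x\{(M-1)/(M-x^2)\}^{1/2}$$

increases from $(-\sqrt M,\sqrt M)$ onto $\mathbb R$. Reversing the assignment in an imputed pair changes $D_m-\Delta$ to $-(D_m-\Delta)$. The $D_m$ are almost surely distinct, so the resampled statistic is finite, and

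$$F^*_\Delta\{\psi(x)\}=L_{a-b\mathbf 1}(x),\quad b=\frac{\Delta-\tau}{|\delta|};\qquad F=F^*_\tau. \tag{1}$$

Distances between the functions $F^*_\Delta$ therefore equal distances between the functions $L_{a-b\mathbf 1}$.

**Inversion.** Let $Y$ be symmetric with characteristic function $\chi$. The inequality of Esseen (1968) states that

$$\sup_x\mathrm{pr}(|Y-x|\le h)\le Ch\int_0^{1/h}|\chi(t)|\,dt. \tag{2}$$

It implies that, for $r\ge2$,

$$\sup_x\Big|\mathrm{pr}(Y\le x)-\frac12-\frac1\pi\int_0^r\frac{\sin(tx)}{t}\chi(t)\,dt\Big|\le\frac{C\log r}{r}\Big(1+\int_0^r|\chi(t)|\,dt\Big). \tag{3}$$

Indeed, $\sin(tx)\chi(t)=E\sin\{t(x-Y)\}$, so the Dirichlet integral bounds the error at $x$ by $CE\min\{1,(r|x-Y|)^{-1}\}$. Applying (2) at dyadic values of $h$ between $1/r$ and $1$ gives (3).

**An envelope.** Set $\ell=3+1/\min(\gamma,2)$ and $R=M^{\ell+1}$. Then $M^{-\ell}=o(r_O)$ and $r_O\le r_B$. Define

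$$Q(t)=\sum_{j\le M/2}\big(|\sin ta_{2j}|-|\sin ta_{2j-1}|\big)^2,\qquad \Psi=e^{-Q/8},\qquad \Lambda=1+\int_0^{2R}(1+t)^8\Psi(t)\,dt .$$

None of these depends on the assignment. Since $|\sin(x-y)|\ge\big||\sin x|-|\sin y|\big|$,

$$\sum_m\sin^2(ta_m-y)\ge Q(t)/2\quad\text{for all real }y. \tag{4}$$

**A cancellation.** For a unit vector $v$, let $\chi_v(t)=\prod_m\cos(tv_m)$ be the characteristic function of $L_v$. Superscripts $(m)$ and $(m,j)$ indicate omitted factors. Let $g(y)=\sin y-y\cos y$, so that $|g'(y)|\le y^2$ and $|g(y)|\le|y|^3/3$.

Along a differentiable path of unit vectors, with a dot denoting the derivative, $\sum_m v_m\dot v_m=0$. Substituting $\sin y=y\cos y+g(y)$ therefore gives

$$\dot\chi_v=-t\sum_m\dot v_m\,g(tv_m)\chi_v^{(m)},\qquad \dot\chi_v^{(m)}=t^2v_m\dot v_m\chi_v^{(m)}-t\sum_{j\ne m}\dot v_j\,g(tv_j)\chi_v^{(m,j)}. \tag{5}$$

Finally, write $\mathcal Sf(x)=\pi^{-1}\int_0^R\sin(tx)f(t)\,dt$ and

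$$G=\tfrac12+\mathcal S(\chi_a/t),\qquad H_m=\mathcal S\{g(ta_m)\chi_a^{(m)}\},\qquad A=\sum_mH_m,\qquad \Omega=\sum_ma_mH_m .$$

The functions $G$, $\Omega$ and $\varepsilon_mH_m$ do not depend on the assignment.

### B. Four lemmas

**Lemma 1.** *For $k=2,4,6$, $\sum_m|\delta_m|^k\asymp_P B_k$. Hence $\kappa\asymp_P r_N$ and $\lambda\asymp_P Mr_B$. Moreover $\Lambda=O_P(1)$, and if $\gamma\ge2$ then $\int_{M/2}^{2R}(1+t)^8\Psi(t)\,dt=O_P(e^{-cM})$.*

*Proof.* For $\gamma>k$, use the law of large numbers. For $\gamma<k$, the tail bounds give $\max_m|\delta_m|\asymp_P M^{1/\gamma}$, which proves the lower bound. The upper bound follows from $E\min(|\delta_1|,x)^k\le Cx^{k-\gamma}$, with $x$ a large multiple of $M^{1/\gamma}$. For $\gamma=k$, truncate $|\delta_m|^k$ at $M(\log M)^{1/2}$. With probability tending to one, no term changes. The truncated sum has mean of order $M\log M$ and variance $O\{M^2(\log M)^{1/2}\}$.

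For $\gamma\le6$, the tail bounds also give $d\in(0,1)$ such that

$$\mathrm{pr}(dx<|\delta_1|\le x)\ge cx^{-\gamma}\quad\text{for all large }x. \tag{6}$$

To bound $\Lambda$ we average over the population, as Hall (1987) does for conditional characteristic functions. Let $q(\sigma)=E(|\sin\sigma\delta_1|-|\sin\sigma\delta_2|)^2$. This function is continuous, and it is positive for $\sigma>0$ because $\delta_1$ has a density. By the Riemann–Lebesgue lemma, $\sigma\delta_1$ modulo $\pi$ is asymptotically uniform as $\sigma\to\infty$, so $q$ has a positive limit. Thus $q$ is bounded away from zero on $[\sigma_0,\infty)$ for every $\sigma_0>0$.

Choose $0<x_0<x_1$ with $\mathrm{pr}(|\delta_1|\le x_0)>0$ and $\mathrm{pr}(|\delta_1|\ge x_1)>0$. Restricting to $|\delta_2|\le x_0$ and $x_1\le|\delta_1|\le1/\sigma$ gives

$$q(\sigma)\ge c\sigma^2E(\delta_1^2;\ x_1\le|\delta_1|\le1/\sigma).$$

For small $\sigma$, this is at least $c\sigma^2$ if $\gamma>2$. By (6), it is at least $c\sigma^2\log(1/\sigma)$ if $\gamma=2$, and at least $c\sigma^\gamma$ if $\gamma<2$. Consequently,

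$$Mq(uB_2^{-1/2})\ge c\min\{u^{\min(\gamma,2)},M^{1/3}\}\qquad(u\ge1).$$

For $\gamma=2$, this follows by treating $u\le M^{1/4}$ and $u>M^{1/4}$ separately.

The summands of $Q(u|\delta|B_2^{-1/2})$ are independent, lie in $[0,1]$ and have mean $q(uB_2^{-1/2})$. Hence

$$E\,\Psi(u|\delta|B_2^{-1/2})\le\exp\{-cMq(uB_2^{-1/2})\}.$$

On the event $K^{-1}\le|\delta|B_2^{-1/2}\le K$, a change of variables gives

$$\Lambda\le1+K^9\int_0^{2KR}(1+u)^8\Psi(u|\delta|B_2^{-1/2})\,du .$$

The right side has bounded expectation, because $R$ is a power of $M$. Thus $\Lambda=O_P(1)$. If $\gamma\ge2$, the range $t\ge M/2$ lies within $u\ge M/(2K)$. There $uB_2^{-1/2}\ge1$ and so $q\ge c$, which proves the last claim. ∎

**Lemma 2 (Expansion in the imputed effect).** *Let $K\ge1$ and $M\ge12K^2$. For every population and assignment with $|X|\le K$, and all $|b|\le K/M$,*

$$\big\|L_{a-b\mathbf 1}-G-bA+(bX-Mb^2/2)\,\Omega\big\|\le C_K\Lambda\,(b^2+M^{-\ell}),$$

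*where $C_K$ depends only on $K$ and $\ell$. Without any restriction on $X$,*

$$\|L_a-G\|\le C\Lambda M^{-\ell},\qquad \|H_m\|+\|H_m'\|\le C\Lambda|a_m|^3,\qquad \|\Omega\|\le C\Lambda\kappa,\qquad E(\|A\|\mid\delta)\le C\Lambda\lambda .$$

*Proof.* Put $N=|a-b\mathbf 1|$, $v=(a-b\mathbf 1)/N$ and $S=\sum_mv_m=(X-Mb)/N$. Then $N^2=1-2bX+Mb^2\in[3/4,5/4]$ and $|S|\le3K$. Differentiating in $b$ gives $\dot N=-S$ and $\dot v_m=-(1-Sv_m)/N$, so $|\dot v_m|\le C_K$.

By (4) and $|\cos y|\le\exp(-\tfrac12\sin^2y)$, each of $|\chi_v(t)|$, $|\chi_v^{(m)}(t)|$ and $|\chi_v^{(m,j)}(t)|$ is at most $e\Psi(t/N)$. By (3), the function $G_b=\tfrac12+\mathcal S(\chi_v/t)$ is within $C\Lambda M^{-\ell}$ of $L_v$. At $b=0$, these bounds need no restriction on $X$.

Let $f_m=g(tv_m)\chi_v^{(m)}$. The bounds on $g$ and the second identity in (5) give

$$|f_m|\le Ct^3|v_m|^3\Psi(t/N),\qquad |\dot f_m|\le C_K(1+t)^7v_m^2\,\Psi(t/N).$$

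Define $A_b=\mathcal S(\sum_mf_m)$ and $\Omega_b=\mathcal S(\sum_mv_mf_m)$. Since $\sum_mv_m^2=1$, these functions and their derivatives in $b$ are bounded by $C_K\Lambda$. The first identity in (5), together with $|N-1|\le3K|b|$, now gives

$$\dot G_b=\frac{A_b}{N}-\frac{(X-Mb)\Omega_b}{N^2}=A-(X-Mb)\Omega+O(C_K\Lambda|b|).$$

Integrating from $0$ to $b$ proves the expansion.

The bounds on $H_m$ and $\Omega$ follow from the bound on $f_m$ at $b=0$. At $b=0$, the $f_m(t)$ are independent and centered given $\delta$. Thus $E(|\sum_mf_m(t)|\mid\delta)\le Ct^3\lambda\Psi(t)$, and integrating over $t$ bounds $E(\|A\|\mid\delta)$. ∎

**Lemma 3.** *We have $\|G-\Phi\|+\|G'-\phi\|=O_P(\kappa)$. If $\gamma\ge2$, then uniformly in $x$,*

$$G(x)=\Phi(x)+\frac{\kappa}{12}(x^3-3x)\phi(x)+o_P(\kappa),\qquad \Omega(x)=-\frac{\kappa}{3}(x^3-3x)\phi(x)+o_P(\kappa).$$

*Proof.* Let $V(t)=\sum_ma_mg(ta_m)\chi_a^{(m)}(t)$, so that $\Omega=\mathcal SV$ and $|V(t)|\le C\kappa t^3\Psi(t)$. Differentiating in $t$ gives $\chi_a'=-t\chi_a-V$. Therefore

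$$\chi_a(t)-e^{-t^2/2}=-\int_0^te^{(u^2-t^2)/2}V(u)\,du .$$

The linear map of $V$ on the right has norm at most $2$ on $L^1([0,R],(1+t^{-1})\,dt)$, because $\int_u^\infty e^{(u^2-t^2)/2}dt\le2$. Gaussian integrals beyond $R$ are $o(1/M)$, so the first claim follows.

If $\gamma\ge2$, then $\max_ma_m^4\le\kappa=o_P(1)$. Hence $V(t)/(\kappa t^3)\to e^{-t^2/2}/3$ in probability, uniformly on bounded subsets of $(0,\infty)$. Also $\int_K^R|V|\,dt\le C\kappa\Lambda K^{-5}$. In the above $L^1$ norm we thus have $V=\kappa t^3e^{-t^2/2}/3+o_P(\kappa)$, and so

$$\chi_a-e^{-t^2/2}=-\kappa t^4e^{-t^2/2}/12+o_P(\kappa).$$

Both expansions now follow from $\pi^{-1}\int_0^\infty\sin(tx)t^3e^{-t^2/2}dt=-(x^3-3x)\phi(x)$. ∎

For lower bounds we use one linear functional. Fix a nonzero smooth function $w\ge0$ supported in $[1/2,1]$, and put

$$J(f)=\int_{\mathbb R}f(x)\Big\{\int_0^1w(t)\sin(tx)\,dt\Big\}dx .$$

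The inner integral is an odd Schwartz function, so $|J(f)|\le C\|f\|$. Fourier inversion gives $J(\mathcal Sf)=\int_0^1wf\,dt$. It also gives $J(L)=\int_0^1w(t)\chi(t)t^{-1}dt$ for a symmetric distribution function $L$ with characteristic function $\chi$. Note that $e^{-1}\le\chi_a\le1$ on $[0,1]$, since $\cos y\ge e^{-y^2}$ for $|y|\le1$.

**Lemma 4 (Size of the leading term).** *For each fixed $\beta\in[0,1]$, $\|A-\beta X\Omega\|\asymp_P Mr_B$.*

*Proof.* The upper bound follows from Lemmas 1 and 2 and $\kappa\le\lambda$. For the lower bound, observe that $J(H_m)=a_m\omega(a_m^2)$, where

$$\omega(y)=\int_0^1w(t)\chi_a(t)\,\frac{\tan(t\sqrt y)-t\sqrt y}{\sqrt y}\,dt .$$

The power series of the tangent shows that $\omega(0)=0$ and $c\le\omega'\le C$ on $[0,1]$. Let $\bar\omega=\sum_ma_m^2\omega(a_m^2)\le C\kappa$. Then

$$J(A-\beta X\Omega)=\sum_m\xi_m,\qquad \xi_m=a_m\{\omega(a_m^2)-\beta\bar\omega\}.$$

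Given $\delta$, the $\xi_m$ have fixed absolute values and independent uniform signs. There is $y_0\in[0,1]$ with $\omega(y_0)=\beta\bar\omega$, and

$$|\xi_m|\ge c\,|\delta_m|\,\big|\delta_m^2-y_0|\delta|^2\big|\,/\,|\delta|^3. \tag{7}$$

We use the Littlewood–Offord inequality of Erdős (1945): if at least $k$ of the $|\xi_m|$ are at least $r$, then

$$\mathrm{pr}_Z\Big(\Big|\sum_m\xi_m\Big|\le h\Big)\le C(1+h/r)k^{-1/2}. \tag{8}$$

*Case $\gamma<6$.* Fix $k$ and put $x=\vartheta M^{1/\gamma}$. By (6), the number of $|\delta_m|$ in each of $(dx,x]$ and $(d^3x,d^2x]$ is binomial with mean at least $c\vartheta^{-\gamma}$. For small fixed $\vartheta$, both counts exceed $k$ with probability as close to one as we wish. Whatever $y_0$ is, $\big|\delta_m^2-y_0|\delta|^2\big|\ge(d^2-d^4)x^2/2$ throughout one of these two intervals. By (7), at least $k$ of the $|\xi_m|$ exceed $r=cx^3/|\delta|^3\asymp_P Mr_B$. Apply (8) with $h=r$, and note that $k$ was arbitrary.

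*Case $\gamma>6$.* Use two fixed disjoint compact intervals in $(0,\infty)$, each containing $|\delta_1|$ with positive probability. The same argument gives $k\ge cM$ and $r\ge cM^{-3/2}$ with probability tending to one. The bound in (8) is then $C(M^{-1/2}+hM)$. This suffices because $Mr_B=M^{-1}$.

*Case $\gamma=6$.* Here $\sum_m\xi_m^2\ge c\lambda^2-C\kappa^2$, where $\lambda^2\asymp_PM^{-2}\log M$ and $\kappa=O_P(M^{-1})$. Also $\max_m|\xi_m|\le C(\max_m|a_m|^3+\kappa)=O_P(M^{-1})$. By Lindeberg's theorem given $\delta$, the ratio $\sum_m\xi_m/(\sum_m\xi_m^2)^{1/2}$ is asymptotically standard normal, and the claim follows. ∎

### C. Proof of Theorem 1

**Normal approximation.** For $x^2\le M/2$, we have $|\psi(x)-x|\le C(|x|+|x|^3)/M$ and $|\psi(x)|\ge|x|/2$. For larger $|x|$, the normal tails at both $x$ and $\psi(x)$ are exponentially small. Thus $|\Phi\{\psi(x)\}-\Phi(x)|\le C/M$, and (1) gives

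$$\|F-\Phi\|=\|L_a-\Phi\|+O(1/M).$$

This is $O_P(\kappa)$ by Lemmas 2 and 3.

If $\gamma\ge2$, then $\psi(1)=1$ and Lemma 3 give $F(1)-\Phi(1)=-\kappa\phi(1)/6+o_P(\kappa)$. If $\gamma<2$, the inequality $\cos y\le\exp(-y^2/2-y^4/12)$ on $[-1,1]$ gives $J(\Phi-L_a)\ge c\kappa$, and here $\kappa\asymp_P1$. In both cases the error is $\asymp_P r_N$.

**Bootstrap.** For $\Delta=\hat\tau$ we have $b=X/M$, so Lemma 2 gives

$$L_{a-b\mathbf 1}-L_a=\frac XM\Big(A-\frac X2\Omega\Big)+O_P(M^{-2})$$

in the supremum norm. By (2) and Lemma 1, $|X|\asymp_P1$. Lemma 4 now gives the upper bound for all $\gamma$. It gives the lower bound for $\gamma\le6$, where $M^{-2}=o(r_B)$.

It remains to prove the lower bound for $\gamma>6$. Let $v=(a-b\mathbf 1)/(1-X^2/M)^{1/2}$. Expanding fourth powers gives

$$M^2\Big(\sum_mv_m^4-\kappa\Big)=X\Big\{(6+2M\kappa)X-4M\sum_ma_m^3\Big\}+o_P(1).$$

Here $M\kappa$ converges to a constant. The vector $(X,M\sum_ma_m^3)$ has a normal limit, which is nondegenerate because $\delta_1^2$ is not constant. The right side therefore has a limit law with no atom at zero, and $|\sum_mv_m^4-\kappa|\asymp_PM^{-2}$.

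The derivative of $\log\cos y+y^2/2+y^4/12$ is $O(|y|^5)$ on $[-1,1]$. Also $\max_m|v_m-a_m|=O_P(M^{-1})$ and $\sum_m(|a_m|^5+|v_m|^5)=O_P(M^{-3/2})$. Hence, uniformly on $[0,1]$,

$$\log\frac{\chi_v(t)}{\chi_a(t)}=-\frac{t^4}{12}\Big(\sum_mv_m^4-\kappa\Big)+O_P(M^{-5/2}).$$

It follows that $|J(L_v-L_a)|\asymp_PM^{-2}$. ∎

### D. Proof of Theorem 2

The order of $\kappa$ is given by Lemma 1. That lemma also lets us restrict attention to populations on which $\Lambda$ is bounded by a constant. For $\gamma\ge2$, we may further assume that $\kappa$ is as small as we wish and that the last integral in Lemma 1 is at most $Ce^{-cM}$. The $O(\cdot)$ terms below are uniform over these populations and over assignments.

**Step 1: the bootstrap p-value.** Fix $u\in(0,1)$ and let $z_u=\Phi^{-1}(u)$. Take $K>|z_u|+1$ with $K^{-2}<\min(u,1-u)$. Let $U$ be either $F^*_{\hat\tau}(T)$ or its left limit. The event $\{U<u\}$ is $\{T<q_u^*\}$ in the first case and $\{T\le q_u^*\}$ in the second.

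By Chebyshev's inequality, $U>u$ if $X>K$, and $U<u$ if $X<-K$. For $|X|\le K$, Lemma 2 gives

$$U=G(X)+\Pi(X)+O(M^{-2}),\qquad \Pi(x)=\frac xM\Big\{A(x)-\frac x2\Omega(x)\Big\}.$$

This holds for both versions of $U$, because the approximating function in Lemma 2 is continuous. That lemma also gives $|\Pi|+|\Pi'|\le C/M$ on $[-K,K]$.

In particular, $\{U<u\}$ lies between the two events $\{L_a(X)<u\mp C/M\}$. The atoms of $L_a$ are $O(M^{-\ell})$, so $\mathrm{pr}_Z(U<u)=u+O(1/M)$. This proves the theorem for $\gamma<2$.

**Step 2: linearization.** Let $\gamma\ge2$. By the proof of Lemma 3, $G'\ge c$ on $[-K,K]$, and $G=u$ has a root $x_u=z_u+O(\kappa)$ there. Also $\|G''\|\le C$. For each assignment, the root of $G+\Pi=u$ in $[-K,K]$ is therefore $x_u-\Pi(x_u)/G'(x_u)+O(M^{-2})$.

Put $\theta=x_u/\{MG'(x_u)\}$ and $\tilde a_m=a_m+\theta H_m(x_u)$. Then $\{U<u\}$ lies between the two events

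$$\Big\{\sum_m\tilde a_m\le x_u\{1+\theta\Omega(x_u)/2\}\mp CM^{-2}\Big\}. \tag{9}$$

Neither $x_u$ nor $\theta$ depends on the assignment. So, given $\delta$, the $\tilde a_m$ have fixed absolute values and independent uniform signs. Hence $\sum_m\tilde a_m/|\tilde a|$ has distribution function $L_{\tilde a}$. Moreover, $|\tilde a|=1+\theta\Omega(x_u)+O(M^{-2})$.

**Step 3: comparison of $L_{\tilde a}$ with $L_a$.** For $\vartheta$ between $0$ and $\theta$, let $v_m=\{a_m+\vartheta H_m(x_u)\}/N$, where $N=1+O(1/M)$ makes $v$ a unit vector. Then $|v_m|\le2|a_m|$ and $|\dot v_m|\le C(|a_m|^3+\kappa|a_m|)$. Consequently $\sum_m|\dot v_m||v_m|^3\le C\lambda^2$.

The inequality $\sin^2(x+y)\ge\frac12\sin^2x-|y|^{2/3}$, the bound $|\vartheta H_m(x_u)|\le C|a_m|^3/M$ and (4) give

$$|\chi_v(t)|+|\chi_v^{(m)}(t)|\le C\Psi(t/N)\exp\{C(t/M)^{2/3}\}.$$

The exponential factor is bounded for $t\le M$, and is at most $\exp(CM^{5/6})$ for $t\le M^{9/4}$. By Lemma 1, the right side times $(1+t)^3$ has a bounded integral over $[0,M^{9/4}]$. Now use (3) with $r=M^{9/4}$, and integrate the first identity in (5) along the path. This gives

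$$\|L_{\tilde a}-L_a\|=O(\lambda^2/M+M^{-2}).$$

**Step 4: conclusion.** By (9) and Step 3,

$$\mathrm{pr}_Z(U<u)=G\{x_u-x_u\theta\Omega(x_u)/2\}+O(\lambda^2/M+M^{-2})=u-\frac{x_u^2\,\Omega(x_u)}{2M}+O(\lambda^2/M+M^{-2}).$$

Take $u=1-\alpha/2$ and $u=\alpha/2$, and use Lemma 3 and $\lambda^2\le\kappa^{3/2}$. We obtain

$$\mathcal C_B=1-\alpha+\frac{z^2\kappa}{3M}(z^3-3z)\phi(z)+o_P(\kappa/M)+O_P(M^{-2}).$$

Since $\kappa\ge1/M$, the coverage error is $O_P(r_N/M)$.

For $2\le\gamma\le4$ we have $1/M=o_P(\kappa)$, which gives the stated expansion of $\mathcal C_B$. In this range, Lemma 3 and Section C show that both $F(t)$ and $F^*_{\hat\tau}(t)$ equal $\Phi(t)+\kappa(t^3-3t)\phi(t)/12+o_P(\kappa)$, uniformly in $t$. Evaluating $F$ at $\pm z$ gives $\mathcal C_N$. Inverting $F^*_{\hat\tau}$ gives $q_u^*=z_u-\kappa(z_u^3-3z_u)/12+o_P(\kappa)$, and hence the ratio of lengths. ∎

### E. Proofs of Theorems 3 and 4

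Let $\nu=(\sqrt M|\delta|)^{-1}$, so that $\Delta=\tau+hM^{-1/2}$ corresponds to $b=h\nu$. Since $\nu=O_P(1/M)$, Lemma 2 applies. Put $\Xi=\nu(A-X\Omega)$. Lemmas 1, 2 and 4, together with $M\kappa\ge1$, give

$$\|\Xi\|\asymp_P r_O,\qquad \|L_{a-h\nu\mathbf 1}-L_a-h\Xi\|\le r_O\{h^2\zeta_M\,O_P(1)+o_P(1)\},\qquad \zeta_M=\frac{M^{1/2}B_4}{B_2B_6^{1/2}}. \tag{10}$$

For $h$ in a fixed bounded set, the $O_P(1)$ and $o_P(1)$ terms do not depend on $h$. From the definition of $B_k$, we have $\zeta_M=1$ for $\gamma>6$ and $\zeta_M\to0$ for $\gamma\le6$.

Under Condition 3, the treated and control outcomes in a pair have density $p(y_1-\tau,y_2)$, independently of $\varepsilon_m$. This family is differentiable in quadratic mean with information $I$, and

$$\int\big\{\sqrt{p(y_1-u,y_2)}-\sqrt{p(y_1,y_2)}\big\}^2\le Iu^2/4 .$$

Write $\tau_h=\tau_0+hM^{-1/2}$. Squared Hellinger distance is subadditive over independent pairs. The laws of the observed data under $\tau_h$ and $\tau_0$ are therefore within $|h|\sqrt I/2$ in total variation. Differentiability in quadratic mean also makes them contiguous.

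**Proof of Theorem 3(i).** Fix an integer $k\ge3/\eta$. For $h\in(0,1]$, consider the $k$ statistics $F_j=F^*_{\tau_{jh/k}}$, $j=1,\dots,k$. Apply (1) and (10) under $\mathrm{pr}_{\tau_0}$. There are constants $c_1,C_1>0$, not depending on $h$, such that for large $M$, with probability at least $1-\eta/3$,

$$\min_{i\ne j}\|F_i-F_j\|\ge r_O\{c_1h/k-C_1h^2-o(1)\}.$$

Choose $h$ so small that $C_1h\le c_1/(4k)$ and $h\sqrt I/2\le\eta/3$, and put $c=c_1h/(4k)$. For large $M$, the right side is at least $2c\,r_O$.

When this separation holds, at most one of the events $E_j=\{\|\hat F-F_j\|<c\,r_O\}$ occurs. Some $j$ therefore has $\mathrm{pr}_{\tau_0}(E_j)\le1/k+\eta/3\le2\eta/3$. The event $E_j$ depends only on the observed data, so its probability under $\tau_{jh/k}$ is at most $\eta$. Under that parameter, $F=F_j$ by (1). ∎

**Proof of Theorem 3(ii).** The variables $W_m=\varepsilon_m\delta_m$ are independent and symmetric with a common density. Choose $K\ge1$ with $\mathrm{pr}(|W_1|\le K)\ge1/2$. For $0<x\le1$, cover $[-K,K]$ by $O(1/x)$ disjoint intervals of length at most $2x$. The Cauchy–Schwarz inequality gives $\mathrm{pr}(|W_1-W_2|\le2x)\ge cx$.

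By symmetry, the proportion of pairs $m<j$ with $W_m+W_j\le2x$ has mean at least $1/2+cx/2$. As a bounded U-statistic, it has variance at most $C/M$. Chebyshev's inequality and symmetry give $\mathrm{pr}(|\tilde\tau-\tau|>x)\le C/(Mx^2)$.

Thus $\sqrt M(\tilde\tau-\tau)=O_P(1)$, and (10) gives the result. The law of the error does not depend on $\tau$. ∎

**Proof of Theorem 4.** Since $\zeta_M\to0$, (10) gives $\Gamma=\|\Xi\|\{1+o_P(1)\}\asymp_Pr_O$ and the stated expansion of $\|F^*_\Delta-F\|$.

For the lower bound, let $\mathcal D=F^*_{\tau_1}-F^*_{\tau_0}$. Under $\mathrm{pr}_{\tau_0}$, (10) gives $\|\mathcal D\|\asymp_Pr_O$ and

$$\|F^*_{\tau_{h'}}-F^*_{\tau_0}-h'\mathcal D\|=o_P(\|\mathcal D\|)\quad\text{for every fixed }h'.$$

This statement concerns only the observed data, so by contiguity it also holds under $\mathrm{pr}_{\tau_h}$ for each fixed $h$. Under that law, taking $h'=h$ and $h'=h+1$ gives

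$$F=F^*_{\tau_0}+h\mathcal D+o_P(\|\mathcal D\|),\qquad \Gamma=\|\mathcal D\|\{1+o_P(1)\}.$$

Let $t^*$ be the first point at which the step function $|\mathcal D|$ attains its maximum. Define the statistic

$$\hat h=\{\hat F(t^*)-F^*_{\tau_0}(t^*)\}/\mathcal D(t^*),$$

with $\hat h=0$ if $\mathcal D=0$. Under $\mathrm{pr}_{\tau_h}$,

$$|\hat h-h|\le\{1+o_P(1)\}\,\|\hat F-F\|/\Gamma+o_P(1). \tag{11}$$

We now apply the Hájek–Le Cam local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) with zero–one loss. For a model differentiable in quadratic mean with information $I>0$, any statistics $\hat h$ and any $y'>0$, it states that

$$\sup_{\mathcal H\text{ finite}}\ \liminf_{M\to\infty}\ \max_{h\in\mathcal H}\ \mathrm{pr}_{\tau_h}(|\hat h-h|>y')\ge2\Phi(-y'\sqrt I).$$

Combine this with (11) for $y'>y$, and let $y'$ decrease to $y$. ∎
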